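# On a Short Proof of Optimality for the Control of Relaxation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pates, Bergeling and Rantzer showed that two worst-case control problems for relaxation systems are solved by explicit static gains. We give one short time-domain proof for both problems. The idea is to count the derivative of the state as part of the disturbance. Under the proposed gains this does not increase the energy of the disturbance, and it turns every instant of a trajectory into an optimal steady state. We also correct two misprints in the original statement, and treat plants with a pole at the origin.

## I. Introduction

This paper concerns disturbance rejection in relaxation systems, a class that includes RC circuits, RL circuits and models of heat conduction. Willems characterised the class through a symmetry of its realisations [1]. Pates, Bergeling and Rantzer [2, Theorem 2] used this symmetry to solve two problems of $\mathscr H_\infty$ type. For a plant $G$, a multiple of $G(0)$ is optimal when the size of the input is penalised, and a multiple of $I$ is optimal when the supplied energy is penalised.

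Their proof follows the method of [3], which grew out of a state feedback result in [4]. A pseudo-inverse lemma identifies the best gain at zero frequency, and a factorisation of the closed-loop transfer function shows that its norm peaks there. The energy criterion needs, in addition, a factorisation of $G$, Plancherel's theorem, and a limit argument when $G(0)$ is singular. Pates [5] later applied the same lemma and the same two steps to a related network problem. Taghavian and Sjölund [6] extended the first result to symmetrisable systems by reducing to [2]. We know of no other proof of the theorem.

Our contribution is a proof that needs none of these tools. We write the plant equation as

$$0=Ax+Bu+v,\qquad v=w-\dot x,$$

where $w$ is the disturbance. At each instant the plant is then in a steady state for the disturbance $v$. Under the proposed gain, $v$ has no more energy than $w$, and the steady state is a cheapest one for $v$. Each fact follows by expanding a square. Together they compare the proposed gain directly with any competitor, and the cost of neither has to be computed.

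Three ingredients are taken from [2], and are proved again here: testing a competitor with long pulses, the symmetry of the closed loop, and bounding the supplied energy in terms of $G(0)$. The bound on $v$ is the classical energy estimate for gradient flows [7], and [8] gives a related passivity property of RL and RC circuits. What we add is the instant-by-instant comparison. The proof is in Section III, and Section IV uses small examples to explain the corrections.

## Notation

The Euclidean norm is $|z|$. The relations $\succeq$ and $\succ$ compare symmetric matrices. An integral without limits is taken over $t\in[0,\infty)$, and is read as an upper limit should it fail to converge. A proper real rational controller is *stabilising* if its minimal realisation forms a well-posed loop with the plant, and the state matrix of that loop is Hurwitz.

## II. Preliminaries

A minimal realisation $(A,B,C,D)$ describes a relaxation system exactly when there is a $Q\succ0$ with

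$$QA=A^TQ\preceq0,\qquad QB=C^T,\qquad D\succeq0. \tag{1}$$

This is due to Willems [1]. We take (1) as our hypothesis, so neither his theorem nor minimality is needed below.

Factor $Q=S^TS$ with $S$ square, and use $Sx$ and $Sw$ as the new state and disturbance. Since

$$SAS^{-1}=S^{-T}(QA)S^{-1},\qquad CS^{-1}=(SB)^T,\qquad w^TQw=|Sw|^2,$$

and inputs and outputs are unchanged, we may assume in proofs that

$$Q=I,\qquad A\preceq0,\qquad C=B^T,\qquad D\succeq0. \tag{2}$$

## III. Results

The plant and the controller are

$$\dot x=Ax+Bu+w,\qquad y=Cx+Du,\qquad \hat u(s)=-K(s)\hat y(s),$$

with zero initial states. We assume that $(A,B)$ is stabilisable, as otherwise no controller is admissible. Let $\bar y$ be the response of the plant to $u$ alone:

$$\dot{\bar x}=A\bar x+Bu,\qquad \bar x(0)=0,\qquad \bar y=C\bar x+Du. \tag{3}$$

Given a running cost $\ell$, put

$$J(K)=\sup\left\{\int\ell\;:\;\int w^TQw\le1\right\}.$$

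For $\alpha>0$, the two problems of [2] are as follows.

**Problem 1.** Minimise $J(K)$ over stabilising $K$, with $\ell=|y|^2+\alpha^2|u|^2$.

**Problem 2.** Minimise $J(K)$ over stabilising $K$, with $\ell=|y|^2+\alpha^2u^T\bar y$.

**Theorem 1** ([2, Theorem 2], corrected). *Suppose that (1) holds. Then:*

1. *$K_\star=\alpha^{-2}(D-CA^{-1}B)$, whenever it is defined, solves Problem 1.*
2. *$K_\star=\alpha^{-2}I$ solves Problem 2.*

**Remark 1.** The arXiv version of [2] prints $\alpha^{-1}$ for $\alpha^{-2}$, which gives the gains for the weight $\alpha$ rather than $\alpha^2$. It also prints $AQ=QA^T$ in the hypothesis, although its text says that (1) is meant. Section IV shows that the statement is false if either misprint is kept.

An example shows the idea of the proof.

**Example 1.** A unit capacitor in parallel with a unit resistor, fed by currents $u$ and $w$, obeys $\dot x=-x+u+w$, $y=x$. The control $u=-ky$ adds a parallel conductance $k$. Here $v=w-\dot x$ is the part of the disturbance current that does not enter the capacitor. The resistors behave exactly as if the capacitor were removed and the disturbance were $v$.

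*Proof of Theorem 1.* Assume (2). Suppose first that $A$ is invertible, so that $A\prec0$ and $G_0=D-B^TA^{-1}B\succeq0$. Let

$$c(u,y)=|y|^2+u^TRu,$$

where $R=\alpha^2I$ for Problem 1 and $R=\alpha^2G_0$ for Problem 2. In both cases

$$R\succeq0,\qquad K_\star\succeq0,\qquad RK_\star=G_0 .$$

Call $(u,y)$ a *steady state for* a vector $v$ if $0=Ax+Bu+v$ and $y=B^Tx+Du$ for some $x$, that is, if

$$y=G_0u-B^TA^{-1}v. \tag{4}$$

Now apply $u=-K_\star y$, take any $w$ with $\int|w|^2\le1$, and put $v=w-\dot x$.

*Stage 1: $v$ has no more energy than $w$.* The matrix $N=(I+DK_\star)^{-1}$ exists, because a product of two positive semi-definite matrices has non-negative eigenvalues. Then $y=NB^Tx$, and

$$\dot x=-Xx+w,\qquad X=-A+BK_\star NB^T. \tag{5}$$

Since $K_\star N=N^T(K_\star+K_\star DK_\star)N\succeq0$, we have $X\succ0$, so $K_\star$ is stabilising. Moreover $v=Xx$, and hence

$$|w|^2=|v+\dot x|^2=|v|^2+|\dot x|^2+\tfrac{d}{dt}\,x^TXx .$$

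Integrating from $x(0)=0$ gives $\int|v|^2\le1$.

*Stage 2: every instant is a cheapest steady state.* Fix a time $t$. By the definition of $v$, the pair $(u,y)$ is a steady state for $v$. By (4), every other one has the form $(u+e,\,y+G_0e)$. Since $Ru=-RK_\star y=-G_0y$,

$$c(u+e,\,y+G_0e)=c(u,y)+2e^T\underbrace{(Ru+G_0y)}_{=0}+c(e,G_0e)\ge c(u,y).$$

Let $K$ be any stabilising controller. If the disturbance is held at the constant value $v(t)$, the loop with $K$ settles at one of these steady states. That steady state costs at most $J(K)|v(t)|^2$, as one sees by averaging over a long pulse (Lemma 1 in the Appendix). So $c(u,y)\le J(K)|v|^2$ at every instant, and Stage 1 gives

$$\int c(u,y)\le J(K)\int|v|^2\le J(K). \tag{6}$$

In Problem 1, $\ell=c(u,y)$. In Problem 2, (3) gives $G_0u-\bar y=-B^TA^{-1}\dot{\bar x}$ and $Bu=\dot{\bar x}-A\bar x$, so that

$$\alpha^{-2}\big(c(u,y)-\ell\big)=u^T(G_0u-\bar y)=-\dot{\bar x}^TA^{-1}\dot{\bar x}+\bar x^T\dot{\bar x}\ge\tfrac12\tfrac{d}{dt}|\bar x|^2 .$$

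In both problems, therefore, $\int\ell\le\int c(u,y)$. By (6), $J(K_\star)\le J(K)$. This proves the theorem for invertible $A$.

*Singular $A$.* This case arises only in part 2. Equation (5) still holds, with $K_\star N=(\alpha^2I+D)^{-1}\succ0$. Thus $X\succeq0$, and $Xz=0$ forces $Az=0$ and $B^Tz=0$, whence $z=0$ by stabilisability. So $K_\star$ is stabilising, and it suffices to show that $J(K)=\infty$ for every stabilising $K$.

Take a unit vector $z$ with $Az=0$, and let $w=z$ on $[0,T]$ and $w=0$ afterwards. Then $\frac{d}{dt}z^T(x-\bar x)=z^Tw$ and $x\to0$, so $z^T\bar x\to-T$. By (3),

$$u^T\bar y=\bar x^T\dot{\bar x}-\bar x^TA\bar x+u^TDu\ge\tfrac12\tfrac{d}{dt}|\bar x|^2 .$$

Hence $\int\ell\ge\alpha^2T^2/2$, while $\int|w|^2=T$. It follows that $J(K)\ge\alpha^2T/2$ for every $T>0$. ∎

**Remark 2.** The optimal cost was not needed, but it can be read off when $A\prec0$. In Stage 2, $c(u,y)=y^T(I+G_0K_\star)y$, and (4) becomes $(I+G_0K_\star)y=-B^TA^{-1}v$. Therefore $c(u,y)=v^TMv$, where

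$$M=A^{-1}B(I+G_0K_\star)^{-1}B^TA^{-1}.$$

The bounds $\int\ell\le\int c(u,y)$ and $\int|v|^2\le1$ give $J(K_\star)\le\lambda_{\max}(M)$, and Lemma 1 with $K=K_\star$ gives equality.

## IV. Examples

### A. The Power of $\alpha$

In the circuit of Example 1, $G_0=1$, so $R=\alpha^2$ in both problems. With a gain $k\ge0$ and a constant disturbance $v$, the output settles at $v/(1+k)$. Lemma 1 then gives

$$J(k)\ge\frac{1+\alpha^2k^2}{(1+k)^2}.$$

Take $\alpha=2$. The gain $\alpha^{-1}$ costs at least $8/9$, whereas by Remark 2 the gain $\alpha^{-2}$ costs $4/5$. So $\alpha^{-1}$ solves neither problem.

### B. The Position of $Q$

The matrices

$$A=-\begin{bmatrix}1&1\\2&5/2\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}1&2\end{bmatrix},\quad D=0,\quad Q=\begin{bmatrix}1&0\\0&2\end{bmatrix}$$

satisfy $AQ=QA^T\prec0$ and $QB=C^T$, and $A$ is Hurwitz. However

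$$A-BC=-\begin{bmatrix}2&3\\3&9/2\end{bmatrix}$$

is singular, so for $\alpha=1$ the gain in part 2 is not stabilising. The condition $AQ=QA^T\preceq0$ therefore cannot replace the one in (1).

### C. A Circuit for Least Squares

The circuit used in [2, Section IV-B] to solve least squares problems has state matrix zero, so $G(0)$ does not exist. When this circuit is stabilisable, part 2 of the theorem holds for it, but only because every stabilising controller has infinite cost. Problem 2 cannot rank controllers for such a plant. A leakage resistor across each capacitor makes the state matrix negative definite, and the same gain is then optimal with finite cost.

## V. Conclusions

Both optimality results of [2] have been derived from the substitution $v=w-\dot x$. The symmetry of the closed loop ensures that $v$ has no more energy than $w$, and the relation $RK_\star=G_0$ ensures that the loop is always in a cheapest steady state for $v$. The argument uses no frequency-domain analysis, establishes stability along the way, and needs no separate treatment when $G(0)$ is a singular matrix.

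## Appendix

The following is the standard fact that a steady-state gain cannot exceed a worst-case gain.

**Lemma 1.** *Assume (2) with $A\prec0$, and let $K$ be stabilising. Let $(u',y')$ be the input and output at the equilibrium of the loop under a constant disturbance $v$. Then $(u',y')$ is a steady state for $v$, and in both problems $c(u',y')\le J(K)|v|^2$.*

*Proof.* Collect $x$, the controller state and $\bar x$ in a vector $\xi$. Then $\dot\xi=F\xi+Ew$, and $\ell$ is a quadratic form in $\xi$. The matrix $F$ is Hurwitz, since it is block triangular with the closed-loop state matrix and $A$ on its diagonal. At the equilibrium $\xi'=-F^{-1}Ev$ we have $\dot x=0$, so $(u',y')$ is a steady state for $v$. We also have $\dot{\bar x}=0$ there, so $\bar y=G_0u'$ and $\ell=c(u',y')$.

Let $w=v$ on $[0,T]$ and $w=0$ afterwards. Then $\xi(t)=\xi'-e^{Ft}\xi'$ for $t\le T$, and $\xi(t)=e^{F(t-T)}\xi(T)$ for $t\ge T$. The exponential terms contribute to $\int\ell$ an amount that is bounded in $T$. Since the cost is quadratic in $w$,

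$$T\,c(u',y')+O(1)=\int\ell\le J(K)\int|w|^2=J(K)\,T|v|^2 .$$

Divide by $T$ and let $T\to\infty$. ∎
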